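# Head Reversals and the Limits of Turing Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Turing Program is a scratchpad that rewrites the whole tape of a Turing machine at every step. Hou et al. proved that a RASP program of $O(n)$ lines can produce $\exp(n)$ such steps if the tape never repeats an $n$-gram. We determine how much of this guarantee holds for softmax transformers with Hard-ALiBi, in exact arithmetic and with sampled outputs. We measure size by norms, Lipschitz constants, head counts and local window lengths. With the full context visible, the worst-case cost is governed by the number $r\le 2^n$ of head reversals. At depth $L\ge3$, size $\mathrm{poly}(n)\,r^{1/(L-2)}$ suffices for every machine on repeat-free tapes of length at least $2n+2$, and a binary counter needs size $r^{\Omega(1/L)}$. A sliding window does not remove the obstacle. If one model with one window runs a long enough count on two tapes, both long compared with the counter and the model's receptive field, then their lengths differ by a factor of at most $\mathrm{size}^{O(L)}$. Adding an address and clock track to the tape lets three layers of polynomial size simulate any machine for exponentially many steps. The lower bounds follow from one inequality, valid on every text, that limits how often a transformer can change its prediction after a fixed local context.

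## 1 Introduction

Transformers trained on short instances of an algorithmic task often fail on longer ones. Hou et al. [1] proposed a general remedy: write the computation as a sequence of slightly edited copies of a tape, and use Hard-ALiBi [2], a positional encoding suited to copying. They report about $2\times$ extrapolation on several tasks. They also give a RASP [3] program of $O(n)$ lines that follows a machine for $\exp(n)$ steps, provided the machine stays on its input cells and never creates a repeated $n$-gram.

Their arithmetic and SGD experiments pass over the data once, and their experiment on random machines tests a single step. A general machine returns to the same cells many times. The context then holds many outdated versions of each cell, even when no single tape has a repeat. How large must a transformer be to pick out the current version?

We answer this up to polynomial factors in $n$ and a constant in the exponent.

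| Setting | Sufficient for every machine | Necessary for a counter |
|---|---|---|
| $r\le 2^n$ reversals | size $\mathrm{poly}(n)\,r^{1/(L-2)}$ | size $\Omega(r/\log r)^{1/(10L)}$ |
| $2^n$ steps, size $\mathrm{poly}(n)$ | depth $O(n/\log n)$ | depth $\Omega(n/\log n)$ |
| One sliding window, tape lengths spanning a factor $\kappa\ge2$ | size $\mathrm{poly}(n)\,\kappa^{1/(L-2)}$ | size $\Omega(\kappa/\log\kappa)^{1/(10L)}$ |

*Table 1: Turing Programs on tapes without repeated $n$-grams, for the model of Section 2. In the last row, the upper bound is on per-token error, and the lower bound needs sufficiently long tapes and counts (Theorem 5.1).*

Our contributions are the following.

- In Section 3, we bound the total movement of a transformer's logits over the occurrences of a fixed local context. At fixed depth, the bound is polynomial in the size and logarithmic in the length of the text. It rules out long runs of a binary counter.
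- In Section 4, we match this with a construction whose size depends polynomially on the number of reversals and only polylogarithmically on the number of steps.
- In Section 5, we bound the extrapolation factor under a sliding window. We also show that long runs on long tapes must keep producing new local contexts, and that a clock on the tape supplies enough of them.

## Related work

**Barriers to copying and retrieval.** Huang et al. [5] prove that certain limit transformers cannot copy arbitrary strings. Guo et al. [6] prove a copying lower bound that covers Hard-ALiBi, using rounding on long runs of one token. Both concern inputs with repetitions, which the hypothesis of [1] excludes. Liu et al. [7] observe that trained transformers make errors when retrieving the latest write.

The closest work is by Kraus et al. [4], who identify last-occurrence retrieval as an obstacle to universal length generalization. They show that finite-alphabet C-RASP scratchpads stay within $\mathsf{TC}^0$. They recover universality by giving each cell its own token and comparing counts of value changes. Their results concern one program at all lengths. Ours bound the model size at a finite horizon, on repeat-free tapes, and the counter lower bound persists when each cell has its own token.

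**Continuity of attention.** Hahn [8] bounds the influence of one token among $T$ by $O(1/T)$, with a constant exponential in the attention scores. Barbero et al. [9] and Pasten et al. [10] prove related collapse results for a fixed decoder. Blumer et al. [11] show that the cache of a fixed model evolves in logarithmic time. Retrieval among $2^n$ tokens already uses scores of order $n$, so we need a bound that is polynomial in the scores. We obtain one by using the log-partition function as a potential, a device familiar from the analysis of exponential weights [15].

**Simulating Turing machines.** Merrill and Sabharwal [12] simulate machines with hard attention. Brösamle and Eckstein [13] use softmax, binary positional embeddings and logarithmic depth. We keep the tape-copying format and the positional encoding of [1]. Our construction combines the $n$-gram lookup of [2] with the change counting of [4], but infers the changes from the tapes instead of printing them. The addresses in Section 5.2 are binary versions of index hints [14] and signposts [4].

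## 2 Setting

In this section, we fix the model and the scratchpad format. Norms are Euclidean and logarithms are natural unless indicated. Constants in upper bounds may depend on the machine, but not on the depth.

### 2.1 Hard-ALiBi transformers

A text is a sequence $z_0=\mathtt{BOS},z_1,z_2,\dots$ over a vocabulary $\mathcal V$. The initial state $h_i^0$ depends only on $z_i$. In layer $\ell$, each head maps $h_i^{\ell-1}$ to a query $q_i$, a key $k_i$ and a value $v_i$, and outputs
$$o_i=\frac{\sum_j e^{\langle q_i,k_j\rangle}v_j}{\sum_j e^{\langle q_i,k_j\rangle}}.$$
A *global* head sums over $0\le j\le i$. A *local* head with window $\omega$ also requires $j>i-\omega$. A token-wise map takes $h_i^{\ell-1}$ and the head outputs to $h_i^\ell$. A final map takes $h_i^L$ to logits $u_i$, and the next token is sampled from $p_i=\mathrm{softmax}(u_i)$.

**Definition 2.1.** A transformer has *size* $\Lambda\ge2$ if:

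- each layer has at most $\Lambda$ heads, and each local window is at most $\Lambda$;
- all the maps above are $\Lambda$-Lipschitz;
- all queries, keys and values have norm at most $\Lambda$.

Its *gain* is $G=\Lambda^{10L}$. Its *receptive field* is $R=1+\sum_\ell(\omega_\ell-1)$, where $\omega_\ell$ is the largest local window in layer $\ell$, or $1$ if there is none.

The dimension and vocabulary are unrestricted. The definition covers residual connections, MLPs, and layer normalization with a positive stabilizing constant. Our constructions use linear query, key and value maps, and ReLU networks of constant depth and polynomial width.

### 2.2 Turing Programs

Let $M$ be a one-tape machine whose head moves left or right at every step. A *configuration* is a string of $N$ tape symbols in which the scanned symbol is tagged with the state. A *run* is a sequence $c_0,\dots,c_S$ of successive configurations, with $S\ge1$, in which the head stays on these $N$ cells. It may start from any configuration. A *reversal* is a change of head direction.

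The *Turing Program* of the run is the text
$$\mathtt{BOS}\;c_0\;\#\;c_1\;\#\;\cdots\;c_S\;\#.$$
We write $P=N+1$, so cell $a$ of $c_t$ is at position $tP+a$. A transformer *executes* the run if, prompted with $\mathtt{BOS}\,c_0\,\#$, it samples the rest of this text. It sees the full context, except in Section 5.1.

A run is *$n$-admissible* if $N\ge2n+2$ and no configuration, with its state tag removed, contains the same $n$-gram twice. Apart from the minimum length, these are the hypotheses of [1, Theorem 4.1].

## 3 A lower bound for counting

In this section, we state our main inequality and apply it to a concrete machine.

### 3.1 The revision bound

A query changes its attention output over time only by shifting weight to newly arrived tokens. Each such shift increases the logarithm of the softmax denominator. That logarithm has a small range, so the total shift is small. The argument tolerates a query that itself moves, and therefore passes from layer to layer.

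**Theorem 3.1.** *Fix a transformer and any text. Let $2R\le i_1<\dots<i_s$ be positions at which the last $R$ tokens are the same, and put $\lambda=1+\log(i_s/i_1)$. Then*
$$\sum_{t<s}\|u_{i_{t+1}}-u_{i_t}\|\le G\lambda. \tag{1}$$
*Call $t<s$ a* revision *if $z_{i_t+1}\ne z_{i_{t+1}+1}$. If there are $\rho$ revisions, then*
$$\prod_{t\le s}p_{i_t}(z_{i_t+1})\le 2^{-\rho}e^{G\lambda}. \tag{2}$$
*If the true next token leads all other logits by at least $\gamma>0$ at each of these positions, then $\gamma\rho\le G\lambda$.*

Each local context thus has a budget of $O(G\lambda)$ revisions, and every further revision costs a full bit of log-loss. The proof is in Appendix A.

### 3.2 The binary counter

The *counter* has two tracks. The upper track holds an arbitrary binary string, which never changes. The lower track starts as $\vdash 0^b\dashv 0\cdots0$, with $b\ge1$ and the head on $\vdash$. The rules are:

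- On $\vdash$, move right in state *carry*.
- In state *carry* on a $1$, write $0$ and move right.
- In state *carry* on a $0$, write $1$ and walk left to $\vdash$.
- On $\dashv$, move left and halt.

The machine does not depend on $b$. If the upper track has no repeated $n$-gram, then no later tape has one.

**Theorem 3.2.** *The counter halts after $S$ steps, where $2^b\le S<2^{b+2}$. If $N\ge2\max(R,b+2)$, then for every upper track and every $1\le s\le S$, the first $s$ steps are executed with probability at most*
$$2^{-\lfloor s/4\rfloor}(es)^G.$$

The model therefore fails within $O(G\log G)$ steps with high probability. The proof, in Appendix B, works for any alphabet on the upper track, including one with a separate token for each cell.

## 4 Turing Programs with bounded reversals

In this section, we show that the counter is essentially the worst case.

Regard the latest tape as a dictionary from local contexts to next tokens. One machine step deletes a few entries and inserts a few others, and these edits can be read off near the head. One attention head averages the insertions for the current context, and another averages the deletions. Outdated entries cancel in the difference. The current entry survives with weight $1/B$, where $B$ is the number of insertions of that context. Between two reversals, a context is inserted only $O(n)$ times. The remaining layers amplify the signal.

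**Theorem 4.1.** *Let $L\ge3$ and $8\le r\le2^n$.*

*(a) For every machine $M$ and $\varepsilon\in(0,1)$, there is a depth-$L$ transformer of size $\mathrm{poly}(n,\log(1/\varepsilon))\,r^{1/(L-2)}$ that executes each $n$-admissible run of $M$ with at most $r$ reversals with probability at least $1-\varepsilon$.*

*(b) Suppose a depth-$L$ transformer of size $\Lambda$ executes each $n$-admissible run of the counter with at most $r$ steps with probability at least $1/2$. Then $\Lambda^{10L}=\Omega(r/\log r)$.*

A run with $r$ steps has fewer than $r$ reversals, so the two parts match up to the constant in the exponent and the polynomial factor. We prove (a) in Appendix C and (b) in Appendix B.

With $\mathrm{poly}(n)$ reversals, three layers of polynomial size suffice, even on exponentially long tapes. For general runs of $2^n$ steps, the optimal depth at polynomial size is $\Theta(n/\log n)$. The upper bound takes $L=2+\lceil n/\log_2n\rceil$ in (a), and the lower bound follows by taking logarithms in (b).

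This does not contradict the RASP theorem of [1]. That program counts the separators and compares the counts exactly. These operations take a few lines of RASP, but part (b) shows that no method of constant depth and polynomial size can do their job.

## 5 Sliding windows and clocks

We now examine two ways of handling outdated tapes: discarding them and dating them.

### 5.1 The extrapolation factor of a sliding window

Under a *window* $W\le\infty$, the model sees the whole text while it has at most $W$ tokens. Afterwards it is run on a suffix of at most $W$ tokens, possibly preceded by $\mathtt{BOS}$. The length of this suffix may depend on the position and on $N$. This includes the evaluation protocol of [1].

The window must be wide enough to hold a long tape. It then holds many copies of a short tape, and Theorem 3.2 applies to those.

**Theorem 5.1.** *Let $N_1\le N_2$ and $\kappa=(N_2+1)/(N_1+1)$.*

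*(a) Put $s_0=\lceil20G\log G\rceil$, and assume $2^b\ge s_0$ and $N_1\ge2\max(R,b+2)$. Suppose that, with the same window, the transformer executes the $b$-bit counter with probability greater than $1/2$ at both tape lengths, for a uniformly random upper track. Then $\kappa<s_0+1$.*

*(b) For every $M$, $n$, $L\ge3$ and $\delta\in(0,1)$, there is a depth-$L$ transformer of size $\mathrm{poly}(n,\log(N_2/\delta))\,\kappa^{1/(L-2)}$ with the following property. Using one window that discards whole configurations, it gives the correct next token probability at least $1-\delta$ throughout every $n$-admissible run of $M$ with $N_1\le N\le N_2$, however long the run.*

At constant depth, a model of polynomial size can therefore work on exponentially long tapes. On the counter, however, the lengths covered by (a) at which it works span only a polynomial factor. The proofs are in Appendices B and C.

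### 5.2 New contexts

The next bound holds for every machine.

**Theorem 5.2.** *Consider any run with $S$ steps and $N>2R$ whose Turing Program contains $K$ distinct $R$-grams. It is executed with probability at most*
$$2^{-\lfloor S/2\rfloor}\big(e(S+1)\big)^{KG}.$$

Success with probability $1/2$ thus forces $S=O(KG\log(KG))$, so a long run must keep producing new $R$-grams. Moreover $K\le|\mathcal V|^R$. Hence a model of constant depth, size $\mathrm{poly}(n)$ and receptive field $O(n)$ cannot exceed $2^{O(n)}$ steps on such tapes, for any fixed machine.

Exponentially many steps are attainable if the machine itself creates new contexts.

**Theorem 5.3.** *For every machine $M$ there is a machine $M^\circ$ that simulates each step of $M$ by one round trip over its tape, with the following property. For all $n\ge3$ and $\varepsilon\in(0,1)$, some depth-3 transformer of size $\mathrm{poly}(n,\log(1/\varepsilon))$ and receptive field $O(n)$ executes, with probability at least $1-\varepsilon$, the simulation of any run of $M$ with fewer than $2^n$ steps on at most $2^n$ cells. The initial tape of $M^\circ$ is that of $M$, padded by $O(n)$ cells and given a second track that depends only on $n$ and the tape length.*

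Here $M$ and its input may repeat $n$-grams freely. Theorems 5.2 and 5.3 are proved in Appendices B and C.

## 6 Discussion and Limitations

Avoiding repeats within a tape lets a transformer find the right cell. Finding the right version of that cell has a separate cost, which in the worst case is set by the number of reversals. Experiments with one pass or one step do not expose this cost. A binary counter would.

Our lower bounds describe scaling. The gain $G$ is far too large to predict where the trained models of [1] fail, and we have not determined the constant in the exponent. The reversal bound is a worst case over machines, as Theorem 5.3 shows. Our constructions establish representability and do not address training.

The lower bounds assume Lipschitz maps and exact arithmetic, and they do not cover global heads with rotary or absolute positions. They extend to greedy decoding only when the margin is bounded below. That restriction is necessary: without amplification, the first two layers of our construction already rank the correct token first, by a margin $\Omega(1/(nr))$.

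## A Proof of the revision bound

We use the standard inequality
$$\|\mathrm{softmax}(\sigma)-\mathrm{softmax}(\sigma')\|_1\le2\|\sigma-\sigma'\|_\infty. \tag{3}$$
It holds because the derivative of $\alpha=\mathrm{softmax}(\sigma)$ in direction $\Delta$ has entries $\alpha_j(\Delta_j-\langle\alpha,\Delta\rangle)$.

**Lemma A.1.** *Fix keys and values of norm at most $\Lambda$, and let $A_i(q)$ be the attention output of query $q$ over positions $0,\dots,i$. Let $i_1<\dots<i_s$, let $q^1,\dots,q^s$ have norm at most $\Lambda$, and put $D=\sum_{t<s}\|q^{t+1}-q^t\|$. Then*
$$\sum_{t<s}\|A_{i_{t+1}}(q^{t+1})-A_{i_t}(q^t)\|\le4\Lambda^2D+4\Lambda^3+2\Lambda\log\frac{i_s+1}{i_1+1}.$$

*Proof.* Let $\Phi_i(q)=\log\sum_{j\le i}e^{\langle q,k_j\rangle}$. This function is $\Lambda$-Lipschitz in $q$, and $|\Phi_i(q)-\log(i+1)|\le\Lambda^2$ when $\|q\|\le\Lambda$. By (3), $A_i$ is $2\Lambda^2$-Lipschitz.

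For $i<i'$ we have $A_{i'}(q)=\mu A_i(q)+(1-\mu)\bar v$, where $\mu=e^{\Phi_i(q)-\Phi_{i'}(q)}$ and $\bar v$ is a convex combination of values. Since $1-\mu\le\log(1/\mu)$,
$$\|A_{i'}(q)-A_i(q)\|\le2\Lambda\big(\Phi_{i'}(q)-\Phi_i(q)\big).$$
Changing the position first and the query second gives
$$\|A_{i_{t+1}}(q^{t+1})-A_{i_t}(q^t)\|\le2\Lambda\big(\Phi_{i_{t+1}}(q^{t+1})-\Phi_{i_t}(q^t)\big)+4\Lambda^2\|q^{t+1}-q^t\|.$$
The differences of $\Phi$ telescope to at most $2\Lambda^2+\log\frac{i_s+1}{i_1+1}$. ∎

**Proof of Theorem 3.1.** Let $R_\ell=1+\sum_{\ell'>\ell}(\omega_{\ell'}-1)$, so that $R_0=R$ and $R_L=1$. Define
$$X_\ell=\max_{0\le d<R_\ell}\ \sum_{t<s}\|h^\ell_{i_{t+1}-d}-h^\ell_{i_t-d}\|.$$
By hypothesis $X_0=0$. Fix $\ell\ge1$ and $d<R_\ell$. We bound the variation of each head of layer $\ell$ along the positions $i_t-d$.

*Global heads.* The queries have variation at most $\Lambda X_{\ell-1}$. Since $i_1\ge2R$, we have $(i_s-d+1)/(i_1-d+1)\le2i_s/i_1$. Lemma A.1 bounds the variation of the output by $4\Lambda^3X_{\ell-1}+4\Lambda^3+2\Lambda\lambda$.

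*Local heads.* None of the windows involved is cut off by the start of the text. Put
$$\Delta_t=\max_{0\le d'<\omega_\ell}\|h^{\ell-1}_{i_{t+1}-d-d'}-h^{\ell-1}_{i_t-d-d'}\|.$$
Since $d+d'<R_{\ell-1}$, we have $\sum_t\Delta_t\le\omega_\ell X_{\ell-1}\le\Lambda X_{\ell-1}$. Corresponding scores in the two windows differ by at most $2\Lambda^2\Delta_t$, and corresponding values by at most $\Lambda\Delta_t$. By (3), the outputs differ by at most $(4\Lambda^3+\Lambda)\Delta_t$. Their variation is therefore at most $5\Lambda^4X_{\ell-1}$.

In both cases the variation is at most $5\Lambda^4(X_{\ell-1}+\lambda)$. There are at most $\Lambda$ heads and the token-wise map is $\Lambda$-Lipschitz, so
$$X_\ell+\lambda\le(\Lambda+5\Lambda^6)(X_{\ell-1}+\lambda)\le\Lambda^9(X_{\ell-1}+\lambda).$$
The logits have variation at most $\Lambda X_L\le\Lambda^{9L+1}\lambda\le G\lambda$. This proves (1).

Now let $t$ be a revision, with next tokens $a\ne a'$, and put $\eta_t=\|u_{i_{t+1}}-u_{i_t}\|$. By (3), the two distributions have total variation distance at most $\eta_t$. Hence $p_{i_t}(a)+p_{i_{t+1}}(a')\le1+\eta_t$, and
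$$p_{i_t}(a)\,p_{i_{t+1}}(a')\le\tfrac14(1+\eta_t)^2\le\tfrac14e^{2\eta_t}.$$
Multiply over all revisions. Each factor on the left of (2) is at most $1$ and occurs at most twice. The square of that left side is therefore at most $4^{-\rho}e^{2G\lambda}$, proving (2).

Under the margin assumption, the logit difference between $a$ and $a'$ changes by at least $2\gamma$ at a revision. So $\eta_t\ge\gamma$, and (1) gives $\gamma\rho\le G\lambda$. ∎

## B Lower bounds for Turing Programs

**Proof of Theorem 3.2.** Let $\nu(x)$ be the number of trailing ones of $x$ in binary. Incrementing $x$ takes at most $2(\nu(x)+1)$ steps, including the final increment, which overflows. Since $\sum_{x<v}\nu(x)=\sum_{k\ge1}\lfloor v/2^k\rfloor<v$ for $v\ge1$, the first $v$ increments take fewer than $4v$ steps. There are $2^b$ increments, so $2^b\le S<2^{b+2}$.

Take $i_t=tP$ for $1\le t\le s$. The head stays in the first $b+2$ cells. The last $R$ tokens at each $i_t$ are therefore the same $R-1$ untouched cells followed by $\#$. The next token is the first cell of $c_t$.

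We have $\lfloor s/4\rfloor<2^b$, so the head returns to cell 1 at least $\lfloor s/4\rfloor$ times during the first $s$ steps. A return occurs at a time $t\ge2$, and the head is elsewhere at time $t-1$. Each return thus gives a revision. Apply (2) with $\lambda=1+\log s$. ∎

**Proof of Theorem 4.1(b).** Take $b=\lfloor\log_2r\rfloor-2$ and $N=2^n$, with a binary de Bruijn sequence of order $n$ on the upper track. Since $n\ge3$, we have $N\ge2n+2\ge2(b+2)$. The run is $n$-admissible, and $r/8<S<r$.

If $2R>N$, then $G\ge L\Lambda\ge R>r/2$. Otherwise Theorem 3.2 gives $(\lfloor S/4\rfloor-1)\log2\le G(1+\log S)$. In either case $G=\Omega(r/\log r)$. ∎

**Proof of Theorem 5.1(a).** Put $P_1=N_1+1$ and $P_2=N_2+1$. On the longer tape, the first generated token must reproduce the upper bit of $z_1$. If $W<P_2$, that bit is out of view and independent of all visible tokens, so the success probability is at most $1/2$. Hence $W\ge P_2$.

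Suppose $\kappa\ge s_0+1$. Then $W\ge(s_0+1)P_1$, so the first $s_0$ steps on the shorter tape use the full context. These steps exist because $S\ge2^b\ge s_0$. Since $G\ge2^{10}$, we have $es_0\le G^2$ and $2^{-\lfloor s_0/4\rfloor}\le2G^{-3G}$. By Theorem 3.2, the success probability is at most $2G^{-G}<1/2$, a contradiction. ∎

**Proof of Theorem 5.2.** Let $a_t$ be the head position at time $t$. The configurations $c_t$ and $c_{t+1}$ differ exactly in cells $a_t$ and $a_{t+1}$. For $1\le t<S$, let $j_t+1$ be the text position of the first cell of $c_{t+1}$ that differs from $c_t$.

Then $j_t+1\ge(t+1)P+a_t-1$. The preceding position $j$ with $z_j\ne z_{j-P}$ is at most $tP+a_t+1$. At least $N-2\ge R$ positions lie strictly between the two. So the last $R$ tokens at $j_t-P$ and at $j_t$ agree, while the next tokens differ.

For the $\lfloor S/2\rfloor$ odd values of $t$, the intervals $[j_t-P,j_t]$ are disjoint and lie in $[P,(S+1)P)$. Group their endpoints by their last $R$ tokens. There are at most $K$ groups, with at least $\lfloor S/2\rfloor$ revisions in total, and each has $\lambda\le1+\log(S+1)$. Multiply (2) over the groups. ∎

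## C The construction

Throughout, the run is $n$-admissible and $m=2n$. Thus $P\ge m+3$.

### C.1 Insertions and deletions

There is a local rule $f$, depending only on $M$, such that $z_{j+P}=f(z_{j-1},z_j,z_{j+1})$ for $1\le j\le SP$. We let $f$ keep a middle token $\#$ or $\mathtt{BOS}$ unchanged, and set $z_j=\mathtt{BOS}$ for $j<0$. For all $j<(S+1)P$, define
$$y_{j+P}=f(z_{j-1},z_j,z_{j+1}).$$
Thus $y$ is the text with all positions up to $P$ replaced by $\mathtt{BOS}$, followed by one extra tape $c_{S+1}$. In that tape, a halted head stays put and a head that leaves the tape disappears.

Write $w_i=y_{i-m+1}\cdots y_i$. The *entry* at position $j$ is $g_j=(w_{j-1},y_j)$, and $w_{j-1}$ is its *context*.

**Lemma C.1.** *If $P\le i<(S+1)P$ and $i<i'<i+P$, then $w_i\ne w_{i'}$.*

*Proof.* Suppose they are equal. If $w_i$ contains $\mathtt{BOS}$, then $w_{i'}$ contains fewer copies of it, a contradiction. If $w_i$ contains $\#$, then $i\equiv i'\pmod P$, again a contradiction.

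Otherwise $w_i$ lies inside some $c_t$ with $t\le S$, and $w_{i'}$ lies inside $c_t$ or $c_{t+1}$, starting at a different cell. With state tags removed, these two tapes differ in at most one cell. One half of $w_{i'}$ avoids that cell. This half then occurs at two places in the untagged $c_t$, contradicting admissibility. ∎

For $1\le j<(S+1)P$, define *record $j$* as follows.

- If $j\le P$, it inserts $g_{j+P}$.
- If $j>P$ and $g_{j+P}\ne g_j$, it inserts $g_{j+P}$ and deletes $g_j$.
- Otherwise it is empty.

**Lemma C.2.** *Let $P\le i<(S+1)P$. Among records $1,\dots,i-1$, let $B_a$ and $D_a$ count the insertions and deletions of $(w_i,a)$. Then $B_a-D_a=\mathbf 1[a=z_{i+1}]$.*

*Proof.* By telescoping, the insertions minus the deletions form the multiset
$$\{g_j:\max(i,P+1)\le j\le i+P-1\}.$$
It contains $g_{i+1}=(w_i,z_{i+1})$. By Lemma C.1, no other member has context $w_i$. ∎

The *load* of a run is the largest number of insertions that share one context.

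### C.2 The transformer

**Proposition C.3.** *For all $M,n,T$, all $1\le\beta\le T$, $L\ge3$ and $\delta\in(0,1)$, there is a depth-$L$ transformer with receptive field $2n+3$ and size $\mathrm{poly}(n,\log(T/\delta))\,\beta^{1/(L-2)}$ with the following property. On every $n$-admissible run of $M$ with load at most $\beta$ and at most $T$ tokens, it gives each correct next token probability at least $1-\delta$.*

*Proof.* Put $\theta=\log(100T\beta)$. Suppose a head has values with coordinates in $[0,1]$, and every non-maximal score is at least $\theta$ below the maximum. Then each output coordinate is within $Te^{-\theta}=1/(100\beta)$ of its average over the maximal positions. We use this estimate for all global heads below.

*Layer 1.* Embed tokens as one-hot vectors. Use uniform local heads with windows $\omega=1,\dots,m+3$ and outputs $o^{(\omega)}$. If $i\ge\omega-1$, then $\omega o^{(\omega)}-(\omega-1)o^{(\omega-1)}$ is the one-hot vector of $z_{i-\omega+1}$. The case $i<\omega-1$ occurs exactly when the $\mathtt{BOS}$ coordinate of $o^{(\omega-1)}$ is nonzero, and that coordinate is then at least $1/(m+2)$. A ReLU network with weights $O(m)$ detects this and substitutes $\mathtt{BOS}$. We thus recover $z_{i-m-2},\dots,z_i$ exactly.

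One global head gives score $\theta$ to $\mathtt{BOS}$ and $\#$, and score $0$ to other tokens. Its value is the indicator of $\mathtt{BOS}$. If $\tau$ separators have appeared, its output is within $1/100$ of $1/(\tau+1)$. A ReLU network recovers $\min(\tau,2)$ exactly.

These data determine record $i-1$ for $i\ge2$, and $w_i$ for $i\ge P$:

- The entry $g_{i-1+P}$ is obtained by applying $f$ along the recovered tokens.
- We have $i-1\le P$ exactly when no separator precedes position $i-1$. This is determined by $\min(\tau,2)$, $z_{i-1}$ and $z_i$.
- For $i\ge P$, the last $m+3$ tokens of $y$ equal those of $z$, with one exception. If $\tau=1$ and a separator is among them, it and all earlier tokens are replaced by $\mathtt{BOS}$. This gives $w_i$ and $g_{i-1}$.

These operations, and the test $g_{i-1+P}\ne g_{i-1}$, are Boolean circuits of constant depth and size $\mathrm{poly}(m)$. A ReLU network computes them exactly. Positions $0$ and $1$, recognized by $z_{i-1}=\mathtt{BOS}$, store no record.

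*Layer 2.* Use two global heads. In the first, a position storing an insertion $(w,a)$ has as its value the one-hot vector of $a$. Its score is $\theta$ times the number of places where $w$ agrees with $w_i$, which is an inner product of one-hot encodings. Other positions have score and value zero.

The second head treats deletions in the same way. It also gives position $0$ the score $\theta m$ and value zero.

Let $B=\sum_aB_a$. Lemma C.2 gives $B=1+\sum_aD_a$, so both heads have exactly $B$ maximal positions, and $1\le B\le\beta$. Their outputs $o,o'$ therefore satisfy
$$\Big|o_a-o'_a-\frac{\mathbf 1[a=z_{i+1}]}{B}\Big|\le\frac1{50\beta}.$$
Set $\xi_a=\mathrm{ReLU}\big(o_a-o'_a-\frac1{4\beta}\big)$. This is zero for every wrong token and at least $1/(2\beta)$ for the correct one.

*Layers $3$ to $L$.* Each applies $\xi\mapsto\min\big(1,(2\beta)^{1/(L-2)}\xi\big)$ coordinatewise and uses no attention. The result is the one-hot vector of $z_{i+1}$. The output map multiplies it by $\log(|\mathcal V|/\delta)$, so the error probability is at most $\delta$.

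The first two layers and the output map have size $\mathrm{poly}(n,\log(T/\delta))$. Each other layer is $(2\beta)^{1/(L-2)}$-Lipschitz. ∎

The load never exceeds $T$, so the assumption $\beta\le T$ loses nothing.

### C.3 Bounding the load

An insertion of $g_{tP+a}$, with $1\le a\le P$, is said to occur in *tape* $t$ at *offset* $a$. A *phase* is a maximal time interval during which the head moves in one direction.

**Lemma C.4.** *Tape $S+1$ has $O(m)$ insertions. For each offset and each phase, $O(m)$ tapes of that phase have an insertion at that offset.*

*Proof.* An insertion of $g_j$ in tape $t\ge2$ requires $y_{j'}\ne y_{j'-P}$ for some $j'\in[j-m,j]$. The case $j'\le2P$ accounts for at most $m$ insertions, all in tape 2. In every other case, the head occupies one of the at most $m+1$ cells covered by $g_j$ at time $t-2$, $t-1$ or $t$.

For a fixed tape, this leaves $O(m)$ offsets. For a fixed offset, the covered cells are fixed, and the head visits each at most once in a phase. This leaves at most $3(m+1)$ tapes, apart from tapes 1 and 2 and the first two tapes of the phase. ∎

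**Lemma C.5.** *An $n$-admissible run with $r$ reversals has load $O(n(r+1))$.*

*Proof.* Fix a context $w$. If it contains $\mathtt{BOS}$ or $\#$, its offset is determined. Otherwise, consider one phase and ignore state tags. Every tape of the phase is a prefix of one endpoint tape followed by a suffix of the other, in an order fixed by the direction of motion.

In any occurrence of $w$, either its first $n$ symbols lie in the prefix or its last $n$ symbols lie in the suffix. Neither endpoint tape repeats an $n$-gram, so $w$ has at most two possible offsets in this phase. Apply Lemma C.4 and sum over the $r+1$ phases. ∎

**Proof of Theorem 4.1(a).** Admissibility gives $N\le2^{O(n)}$, and $S\le(r+1)N$. The text therefore has at most $T=2^{O(n)}$ tokens. Apply Proposition C.3 with $\beta=O(nr)$ and $\delta=\varepsilon/T$, and take a union bound. ∎

**Proof of Theorem 5.1(b).** Take $W=2(N_2+1)+1$. Keep $\mathtt{BOS}$, and discard the oldest configurations with their separators whenever the visible text exceeds $W$ tokens. At least one complete configuration always remains.

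The visible text is then a prefix of the Turing Program of an admissible run with $O(\kappa)$ steps and $O(N_2)$ tokens. By Lemma C.5, that run has load $O(n\kappa)$. Apply Proposition C.3. ∎

### C.4 The clocked machine

**Proof of Theorem 5.3.** Let $d=2n+1$. Pad the tape to a whole number of blocks of length $d$, using at least five and at most $2^n$ blocks. On the second track, each block holds a start marker, its $n$-bit address, and an $n$-bit clock initialized to zero. Address bits and clock bits use different symbols. Clocks are written with the least significant bit first, and the two end cells of the tape are flagged. The first track holds the configuration of $M$, with the head and state of $M$ stored as a mark.

In each *round*, $M^\circ$ sweeps to the right end and back. On the rightward sweep it adds one to every clock. It performs the next step of $M$ on the rightward sweep if $M$ moves right, and on the return sweep otherwise. One bit of state ensures that only one step is performed per round. This needs finitely many states, independently of $n$.

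There are fewer than $2^n$ rounds, so no clock overflows. During round $k$, counted from zero, every block not holding the head of $M^\circ$ shows $k$ or $k+1$.

Any $2d$ consecutive cells contain a whole block, whose address determines their location. Also $N\ge5d\ge4d+2$. The run is thus $2d$-admissible, and we use contexts of length $m=4d$.

A context containing $\mathtt{BOS}$ is inserted at most once. Any other context contains at least three whole blocks. This also holds if it crosses a separator, because its $4d-1$ cells then form two pieces aligned with the tape ends.

The context meets at most two configurations, so one of its whole blocks does not hold the head of $M^\circ$. That block's address fixes the offset of the context, and its clock confines the configuration containing it to two consecutive rounds. Outside tape $S+1$, all insertions of the context therefore occur at one offset within $O(1)$ phases. By Lemma C.4, the load is $O(n)$.

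The text has at most $T=2^{O(n)}$ tokens. Apply Proposition C.3 with $2d$ in place of $n$, $L=3$, $\beta=O(n)$ and $\delta=\varepsilon/T$, and take a union bound. ∎
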